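\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}\newtheorem{Definition}{Definition}
\theoremstyle{remark}\newtheorem{Example}{Example}\newtheorem{Remark}{Remark}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Itot}{I_{\mathrm{tot}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Secret Sharing and the Size of Nonnegative Information Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rauh showed that a measure of shared information with the intuitive values on combinations of perfect secret sharing schemes has negative partial information terms. He suggested adding nodes to the partial information lattice to remove them. We ask how many nodes are needed, if the enlarged lattice must serve all distributions of $n$ predictors and a target, and the values at the old nodes are kept. We assume the Williams--Beer axioms and invariance under relabelling. If the original lattice has $D$ nodes, then every measure with the combined secret sharing property needs $2^{D^{1-o(1)}}$ nodes, a triply exponential function of~$n$, and $2^{D}$ nodes suffice. If negative terms are tolerated, and the absolute values of the terms may add up to $t\le\sqrt{D}$ times the mutual information, the answer becomes $2^{D^{1+o(1)}/t^{2}}$. If the secret sharing property is required only for a fixed number $\ell\ge2$ of secrets, the best measures need $2^{2^{\ell n+O(\log n)}}$ nodes. The lower bounds come from linear systems in which shared information can be made to vanish on an arbitrary subset of a large set of nodes, while staying substantial on the rest of that set.
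\end{abstract}

\keywords{Information decomposition, partial information lattice, higher order redundancy, secret sharing}
\subjclass[2020]{94A17; 94A62}

\maketitle

\section{Introduction}

In the framework of Williams and Beer~\cite{WB}, the information that predictors $X_{1},\dots,X_{n}$ carry about a target $S$ is split into one term for each access structure on $n$ participants. The terms arise from a measure of shared information by M\"obius inversion on the \emph{partial information lattice}. Rauh~\cite{Rauh} proposed a test for such measures. When several independent secrets are shared perfectly, the information shared by a list of coalitions should be the entropy of the secrets that each of them can recover. This is the \emph{combined secret sharing property}. He proved that its special case for two secrets already forces a negative term.

His explanation is that the lattice has no place for \emph{higher order redundancy}, such as the dependence among three bits that are pairwise independent and sum to zero. He suggested that new nodes might make all terms nonnegative while leaving the shared information at the old nodes as it is. How many nodes would be needed?

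Small examples are encouraging. The lattice for three predictors has 18 nodes. Under the combined secret sharing property, exactly two more are needed to decompose all linear systems of three predictors (see the appendix). One might hope that in general, too, a moderate number of kinds of higher order redundancy is missing.

This is not the case. Let $D_{n}$ be the number of nodes of the partial information lattice, and let $N_{n}$ be the size of the smallest enlargement on which all distributions have nonnegative decompositions. All measures in this article satisfy the Williams--Beer axioms and are invariant under relabelling. Theorem~\ref{thm:combined} states that the combined secret sharing property implies
\begin{equation*}
  2^{-3n-3}D_{n}-1\;\le\;\log_{2}N_{n}\;\le\;D_{n}.
\end{equation*}
Since $D_{n}$ is doubly exponential in $n$, the number $N_{n}$ is triply exponential. For seven predictors it exceeds $2^{143000}$.

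Two ways of weakening the requirements can be analyzed with similar precision. One may ask for the secret sharing property only for a fixed number $\ell\ge2$ of secrets. Then the least value of $\log_{2}\log_{2}N_{n}$ over all measures is $\ell n+O(\log n)$ (Theorem~\ref{thm:lwise}). In particular, under the hypothesis of Rauh's theorem, no enlargement of size polynomial in $D_{n}$ is enough. Alternatively, one may keep the combined property and tolerate negative terms of limited size. Theorem~\ref{thm:tradeoff} determines the trade-off between their size and the logarithm of the number of nodes, up to factors $2^{O(n)}$.

\medskip
Conflicts with nonnegativity on the original lattice go back to~\cite{BROJ,RBOJ}, and their hypotheses have since been weakened~\cite{MMWG}; see~\cite{Liardi} for a survey. In the present notation, these results say that $N_{n}>D_{n}$ for $n\ge3$. Several authors have changed the lattice. Chicharro and Panzeri~\cite{CP} use parts of it, and Sevostianov and Feinerman~\cite{SF} introduce atoms of a different kind. Lyu, Clark and Raviv~\cite{LCR} construct two systems with the same intuitive terms at all antichains and different mutual informations, and they conclude that more structure is needed. Jansma and Rosas~\cite{JR} refine an arbitrary poset by passing to its up-sets. The upper bound $\log_{2}N_{n}\le D_{n}$ is an instance of their threshold theorem and is not new. I am not aware of earlier quantitative lower bounds on the size of an enlargement.

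The systems behind the lower bounds use an idea of Applebaum and Arkis~\cite{AA}, who showed that very long secrets can be disclosed under an arbitrary condition at a constant rate. This leads to efficient secret sharing for access structures that are arbitrary on the sets of one cardinality~\cite{AA,ABFNP}. Here the idea is applied one level higher: coalitions take the role of participants, and access structures take the role of coalitions. All constructions are given in full.

\medskip
Section~\ref{sec:enlarge} defines enlargements and exhibits measures with the secret sharing properties. Section~\ref{sec:linear} computes the values of such measures on linear systems, and Section~\ref{sec:prescribe} constructs linear systems with prescribed patterns of vanishing shared information. The three theorems are proved in Section~\ref{sec:cost} and discussed in Section~\ref{sec:discussion}.

\section{Enlargements of the partial information lattice}
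\label{sec:enlarge}

Random variables take finitely many values, $\log$ is the binary logarithm, and $n\ge2$. A \emph{system} is a tuple $(S,X_{1},\dots,X_{n})$ of random variables. For $A\subseteq[n]=\{1,\dots,n\}$ write $X_{A}=(X_{i})_{i\in A}$.

\begin{Definition}
  \label{def:measure}
  A \emph{measure of shared information} is a function $I_{\cap}(S;Y_{1},\dots,Y_{k})$ of the joint distribution of its arguments that is invariant under relabelling the values of each argument and satisfies the Williams--Beer axioms:
  \begin{itemize}
  \item it is symmetric in $Y_{1},\dots,Y_{k}$;
  \item $I_{\cap}(S;Y)=I(S;Y)$;
  \item $I_{\cap}(S;Y_{1},\dots,Y_{k},Y)\le I_{\cap}(S;Y_{1},\dots,Y_{k})$, with equality if some $Y_{j}$ is a function of~$Y$.
  \end{itemize}
\end{Definition}

These assumptions are also used in~\cite{Rauh}, where the invariance is implicit. They imply $I_{\cap}\ge0$ (add a constant argument). Moreover, if $Y_{1}$ is a function of $Y_{1}'$, then
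\begin{equation}
  \label{eq:right-mon}
  I_{\cap}(S;Y_{1},Y_{2},\dots,Y_{k})=I_{\cap}(S;Y_{1},Y_{1}',Y_{2},\dots,Y_{k})\le I_{\cap}(S;Y_{1}',Y_{2},\dots,Y_{k}).
\end{equation}

An \emph{access structure} is a nonempty family of nonempty subsets of $[n]$ that is closed under supersets. Its minimal elements form an antichain $\alpha$ that determines it, and we denote it by $\Acal(\alpha)$. The \emph{partial information lattice} $\Pcal_{n}$ is the set of these antichains, with $\alpha\preceq\beta$ if and only if $\Acal(\alpha)\supseteq\Acal(\beta)$. Its greatest element is $\top=\{[n]\}$. Its size $D_{n}$ is the $n$th Dedekind number minus two, and by Kleitman's theorem~\cite{Kleitman},
\begin{equation}
  \label{eq:kleitman}
  \log D_{n}=(1+o(1))\binom{n}{\lfloor n/2\rfloor}.
\end{equation}
For a given system and $\alpha=\{A_{1},\dots,A_{k}\}$, abbreviate $I_{\cap}(S;X_{A_{1}},\dots,X_{A_{k}})$ by $I_{\cap}(\alpha)$. By the axioms, this is a monotone function on~$\Pcal_{n}$. Its largest value is $\Itot:=I_{\cap}(\top)=I(S;X_{1},\dots,X_{n})$.

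\begin{Definition}
  \label{def:ssp}
  Random variables $S_{1},\dots,S_{r},X_{1},\dots,X_{n}$ form a \emph{combination of perfect secret sharing schemes} with access structures $\Acal_{1},\dots,\Acal_{r}$ if, for all~$j$,
  \begin{equation*}
    H(S_{j}|X_{A})=0\quad\text{for }A\in\Acal_{j},\qquad
    H\big(S_{j}\big|(S_{i})_{i\neq j},X_{A}\big)=H(S_{j})\quad\text{for }A\notin\Acal_{j}.
  \end{equation*}
  A measure has the \emph{$\ell$-wise secret sharing property} if every such combination with $r\le\ell$ and target $S=(S_{1},\dots,S_{r})$ satisfies
  \begin{equation*}
    I_{\cap}(\alpha)=H\big((S_{j})_{j:\,\alpha\subseteq\Acal_{j}}\big)\qquad\text{for all }\alpha\in\Pcal_{n}.
  \end{equation*}
  It has the \emph{combined secret sharing property} if this holds for all~$\ell$.
\end{Definition}

The combined property and the \emph{pairwise} property ($\ell=2$) are those of~\cite{Rauh}. The next definition formalizes the suggestion at the end of that article.

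\begin{Definition}
  An \emph{enlargement} of $\Pcal_{n}$ is a finite poset $L$ that contains $\Pcal_{n}$ as an induced subposet and has greatest element~$\top$. A \emph{decomposition} of a system on $L$ is a function $w:L\to\mathbb{R}$ with
  \begin{equation}
    \label{eq:decomp}
    I_{\cap}(\alpha)=\sum_{x\in L:\,x\preceq\alpha}w(x)\qquad\text{for all }\alpha\in\Pcal_{n}.
  \end{equation}
  For $t\ge1$, it is \emph{$t$-bounded} if $\sum_{x}|w(x)|\le t\,\Itot$. Let $N_{n}(I_{\cap},t)$ be the least size of an enlargement on which every system has a $t$-bounded decomposition, and let $N_{n}(I_{\cap})=N_{n}(I_{\cap},1)$.
\end{Definition}

Choosing $w$ amounts to extending $I_{\cap}$ to the new nodes in any way and then applying M\"obius inversion on~$L$. Since $\sum_{x}w(x)=\Itot$, a decomposition is $1$-bounded if and only if it is nonnegative. The condition on $\top$ is no restriction, because nodes that are not below $\top$ would not occur in~\eqref{eq:decomp}.

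Each $x\in L$ defines a nonempty up-set $U_{x}=\{\alpha\in\Pcal_{n}:x\preceq\alpha\}$, and~\eqref{eq:decomp} reads
\begin{equation}
  \label{eq:upsets}
  I_{\cap}=\sum_{x\in L}w(x)\,\one_{U_{x}}.
\end{equation}
The up-sets $U_{\beta}$ with $\beta\in\Pcal_{n}$ are called \emph{principal}. Conversely, let $\Ucal$ be a family of nonempty up-sets of $\Pcal_{n}$ that contains the principal ones. Order $\Ucal$ by reverse inclusion and identify $\beta$ with~$U_{\beta}$. Then $\Ucal$ is an enlargement in which $U\preceq\alpha$ if and only if $\alpha\in U$.

\begin{Lemma}[{cf.~\cite[Theorem~1]{JR}}]
  \label{lem:levels}
  If $\Ucal$ contains all nonempty level sets $\{\alpha:I_{\cap}(\alpha)\ge c\}$, $c>0$, of a system, then the system has a nonnegative decomposition on~$\Ucal$. In particular, $\log N_{n}(I_{\cap})\le D_{n}$ for every measure.
\end{Lemma}
\begin{proof}
  Let $c_{1}<\dots<c_{r}$ be the positive values of $I_{\cap}$ on $\Pcal_{n}$, and let $c_{0}=0$. Then $I_{\cap}=\sum_{j}(c_{j}-c_{j-1})\one_{\{I_{\cap}\ge c_{j}\}}$. Level sets are up-sets by monotonicity, so the family of all nonempty up-sets serves every system.
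\end{proof}

The family of all nonempty up-sets is closed under unions and intersections, so this enlargement is again a distributive lattice.

It remains to see that measures with the secret sharing properties exist. Let $Y_{1}\wedge\dots\wedge Y_{k}$ be the finest random variable that is a function of each~$Y_{j}$. Griffith et al.~\cite{Griffith} introduced the measure $I_{\wedge}(S;Y_{1},\dots,Y_{k})=I(S;Y_{1}\wedge\dots\wedge Y_{k})$. We also use its truncations
\begin{equation*}
  I^{(\ell)}(S;Y_{1},\dots,Y_{k})=\min_{j_{1},\dots,j_{\ell}\in[k]}I_{\wedge}(S;Y_{j_{1}},\dots,Y_{j_{\ell}}),
\end{equation*}
where the indices need not be distinct.

\begin{Lemma}
  \label{lem:existence}
  $I_{\wedge}$ has the combined secret sharing property, and $I^{(\ell)}$ is a measure of shared information with the $\ell$-wise secret sharing property.
\end{Lemma}
\begin{proof}
  Consider a combination and an antichain~$\alpha$. Let $J=\{j:\alpha\subseteq\Acal_{j}\}$ and $Q=\bigwedge_{A\in\alpha}X_{A}$. Then $S_{J}=(S_{j})_{j\in J}$ is a function of $Q$, so $I(S;Q)\ge H(S_{J})$. For each $j\notin J$ choose $A_{j}\in\alpha\setminus\Acal_{j}$. Since $Q$ is a function of $X_{A_{j}}$, the chain rule gives
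  \begin{equation*}
    H(S|Q)\ge\sum_{j\notin J}H\big(S_{j}\big|(S_{i})_{i\neq j},X_{A_{j}}\big)=\sum_{j\notin J}H(S_{j})\ge H(S)-H(S_{J}).
  \end{equation*}
  Hence $I_{\wedge}(\alpha)=H(S_{J})$.

  For $I^{(\ell)}$, only the equality case of the third axiom needs an argument. If $Y_{j}$ is a function of $Y$, then by~\eqref{eq:right-mon}, replacing $Y$ by $Y_{j}$ in an $\ell$-tuple does not increase~$I_{\wedge}$. So adding $Y$ does not change the minimum. Finally, suppose that there are at most $\ell$ secrets. Every $\ell$-tuple from $\alpha$ has $I_{\wedge}\ge H(S_{J})$, and a tuple that contains all $A_{j}$, $j\notin J$, attains this value.
\end{proof}

\section{Shared information of linear systems}
\label{sec:linear}

Let $E$ be a finite-dimensional vector space over $\mathbb{F}_{q}$, and choose a linear form on $E$ uniformly at random. Its restriction to a subspace $Y$ is a random variable, which we also denote by~$Y$. In units of $\log q$, which we use whenever such variables are considered, $H(Y)=\dim Y$. Joint variables correspond to sums of subspaces, and independence corresponds to the sum being direct. Consequently, $I(Y;Z)=\dim(Y\cap Z)$.

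\begin{Definition}
  A system is \emph{linear} if $S,X_{1},\dots,X_{n}$ are given by subspaces of such a space~$E$. For a linear system, let
  \begin{equation*}
    K_{A}=S\cap X_{A}\qquad\text{and}\qquad K_{\alpha}=\bigcap_{A\in\alpha}K_{A}.
  \end{equation*}
\end{Definition}

\begin{Example}
  \label{ex:xor}
  Let $X_{1},X_{2},X_{3}$ be the three lines in $S=\mathbb{F}_{2}^{2}$. This is the XOR example of~\cite{BROJ,RBOJ,Rauh}.
\end{Example}

A linear system need not be a combination of perfect secret sharing schemes. However, once a node is fixed, the system can be turned into a combination by giving the participants additional information, without changing $K_{\alpha}$ at that node. This determines the shared information.

\begin{Lemma}
  \label{lem:rigid}
  Every measure satisfies $I_{\cap}(\alpha)\ge\dim K_{\alpha}$ on linear systems. Equality holds in each of the following cases:
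  \begin{enumerate}
  \item $I_{\cap}$ has the combined secret sharing property.
  \item $I_{\cap}$ has the $\ell$-wise secret sharing property, $|\alpha|\le\ell$, and $K_{\alpha}=0$.
  \end{enumerate}
\end{Lemma}
\begin{proof}
  Let $\alpha=\{A_{1},\dots,A_{k}\}$ and $C=K_{\alpha}$. Since $C$ is a function of every $X_{A_{j}}$, inequality~\eqref{eq:right-mon} gives $I_{\cap}(\alpha)\ge I(S;C)=\dim C$. For $k=1$, equality holds by the second axiom. So let $k\ge2$; then no $A_{j}$ equals~$[n]$.

  A linear form on $S$ that vanishes on $K_{A_{j}}$ extends to a form on $E$ that vanishes on~$X_{A_{j}}$. As $j$ varies, these forms on $S$ span the annihilator of~$C$. Thus there are forms $\varphi_{1},\dots,\varphi_{r}$ on $E$ and indices $j(1),\dots,j(r)$ such that $\varphi_{a}$ vanishes on $X_{A_{j(a)}}$ and the restrictions $\varphi_{a}|_{S}$ are a basis of the annihilator of $C$ in~$S^{*}$. Choose $e_{1},\dots,e_{r}\in S$ with $\varphi_{a}(e_{b})=\delta_{ab}$. Let $S_{j}$ be the span of the $e_{a}$ with $j(a)=j$, and let $R$ be a complement of $C$ in $\bigcap_{a}\ker\varphi_{a}$. Then
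  \begin{equation*}
    S=C\oplus S_{1}\oplus\dots\oplus S_{k},\qquad E=R\oplus S,
  \end{equation*}
  and the coefficient of $e_{a}$ in a vector $v\in E$ is $\varphi_{a}(v)$. If $i\in A_{j}$, the vectors in $X_{i}$ therefore have no component in~$S_{j}$. Hence
  \begin{equation*}
    X_{i}\subseteq X_{i}':=R\oplus C\oplus\bigoplus_{j:\,i\notin A_{j}}S_{j}.
  \end{equation*}

  For nonempty $A$ we have $X_{A}'=R\oplus C\oplus\bigoplus_{j:\,A\not\subseteq A_{j}}S_{j}$. So $C,S_{1},\dots,S_{k}$, $X_{1}',\dots,X_{n}'$ is a combination of perfect secret sharing schemes. All nonempty sets are authorized for $C$, and $A$ is authorized for $S_{j}$ if and only if $A\not\subseteq A_{j}$. The only secret for which all of $A_{1},\dots,A_{k}$ are authorized is~$C$. In case~(1), inequality~\eqref{eq:right-mon} and Definition~\ref{def:ssp} now give
  \begin{equation*}
    I_{\cap}(\alpha)\le I_{\cap}(S;X'_{A_{1}},\dots,X'_{A_{k}})=\dim C.
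  \end{equation*}
  In case~(2), the secret $C$ is constant and can be left out. At most $\ell$ secrets remain, and the same conclusion follows.
\end{proof}

\begin{Remark}
  \label{rem:additive}
  Equality also holds if $I_{\cap}$ is additive on products of independent systems (see~\cite{RBOMJ} for this property). Indeed, the primed system is a product with one factor for each of $R,C,S_{1},\dots,S_{k}$. The factor $C$ contributes $\dim C$. The others contribute zero, because either the target or the variable held by $A_{j}$ is constant.
\end{Remark}

The spaces $K_{A}$ are subject to no constraint other than monotonicity. This follows from the construction of Ito, Saito and Nishizeki~\cite{ISN}, in which each coalition receives its own additive shares.

\begin{Lemma}
  \label{lem:realize}
  Let $S$ be a finite-dimensional vector space over $\mathbb{F}_{q}$. For $\emptyset\neq A\subseteq[n]$ let $K_{A}\subseteq S$ be subspaces such that $K_{A}\subseteq K_{B}$ whenever $A\subseteq B$. Then there is a linear system with target $S$ and $S\cap X_{A}=K_{A}$ for all nonempty~$A$.
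\end{Lemma}
\begin{proof}
  Let $E$ be the direct sum of $S$ and one copy of $K_{A}$ for each pair $(A,i)$ with $i\in A\setminus\{\min A\}$. Let $\rho_{A,i}:K_{A}\to E$ be the inclusion of this copy, and put
  \begin{equation*}
    \rho_{A,\min A}(v)=v-\sum_{i\in A\setminus\{\min A\}}\rho_{A,i}(v),\qquad X_{i}=\sum_{A\ni i}\rho_{A,i}(K_{A}).
  \end{equation*}
  The elements of $X_{B}$ are the sums $\sum_{A}\sum_{i\in A}\rho_{A,i}(v_{A,i})$ with $v_{A,i}\in K_{A}$ and $v_{A,i}=0$ for $i\notin B$. Such a sum lies in $S$ if and only if, for each $A$, all $v_{A,i}$ have a common value~$v_{A}$. It then equals $\sum_{A}v_{A}$, where $v_{A}$ is arbitrary if $A\subseteq B$ and zero otherwise. Thus $S\cap X_{B}=\sum_{A\subseteq B}K_{A}=K_{B}$.
\end{proof}

\section{Prescribing where shared information vanishes}
\label{sec:prescribe}

If $I_{\cap}(\alpha)=0$, a nonnegative decomposition cannot use any node below~$\alpha$. Systems with very different sets of zeros therefore need different nodes.

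\begin{Definition}
  Let $\epsilon>0$. A set $\Lambda\subseteq\Pcal_{n}$ is \emph{$\epsilon$-prescribable} for $I_{\cap}$ if for every $F\subseteq\Lambda$ there is a system with $\Itot>0$ such that
  \begin{equation*}
    I_{\cap}(\alpha)\ge\epsilon\,\Itot\quad\text{for }\alpha\in F,\qquad I_{\cap}(\alpha)=0\quad\text{for }\alpha\in\Lambda\setminus F.
  \end{equation*}
\end{Definition}

Under the combined secret sharing property, any set $\Lambda$ of pairwise incomparable nodes is prescribable with $\epsilon$ of order $1/|\Lambda|$: use a separate secret for each node in $F$, as in~\cite[Proposition~1]{Rauh}. We need $\epsilon$ to be far larger than this. The next lemma makes one space answer many membership questions, each with a quarter of its dimension. The device of indexing coordinates by all predicates, and pairing predicates that differ in one place, is adapted from~\cite{AA}.

\begin{Lemma}
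  \label{lem:gadget}
  Let $G$ be a finite abelian group and $d=2^{|G|-1}$. Over any field there are a vector space $V$ of dimension $4d$, a linear action $(\tau_{x})_{x\in G}$ of $G$ on $V$, and subspaces $V_{0}$ and $W_{F}$, $F\subseteq G$, of dimension $2d$, such that
  \begin{equation*}
    \dim(\tau_{x}V_{0}\cap W_{F})=
    \begin{cases}
      d, & \text{if }x\in F,\\
      0, & \text{otherwise.}
    \end{cases}
  \end{equation*}
\end{Lemma}
\begin{proof}
  Let $\Omega=G\cup\{*\}$, and let $V$ be the space of functions from the subsets of $\Omega$ to the field. The group $G$ acts on $\Omega$ by translation, fixing~$*$. Put $(\tau_{x}v)(T)=v(T-x)$ and
  \begin{align*}
    V_{0}&=\{v: v(T)=v(T\bigtriangleup\{0\})\text{ for all }T\subseteq\Omega\},\\
    W_{F}&=\{v: v(T)=0\text{ whenever }|T\setminus F|\text{ is odd}\}.
  \end{align*}
  Since $*\notin F$, exactly half of the $4d$ sets $T$ have $|T\setminus F|$ odd. So both subspaces have dimension~$2d$.

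  The space $\tau_{x}V_{0}$ consists of the functions that are constant on each of the $2d$ pairs $\{T,T\bigtriangleup\{x\}\}$. If $x\notin F$, every pair contains a set with $|T\setminus F|$ odd, and the intersection is zero. If $x\in F$, the parity of $|T\setminus F|$ is constant on each pair, and it is even on exactly $d$ pairs.
\end{proof}

In both constructions below, the target contains a sequence of vectors that starts in $V_{0}$ and ends in~$W_{F}$. The coalitions that belong to a node determine the steps from one vector to the next.

\begin{Proposition}
  \label{prop:lwise}
  Let $\ell\ge2$, and assume that $p=\big\lfloor\binom{n}{\lfloor n/2\rfloor}/\ell\big\rfloor\ge1$. There is a set of $p^{\ell}$ nodes that is $\frac{1}{4\ell}$-prescribable for every measure with the $\ell$-wise secret sharing property.
\end{Proposition}
\begin{proof}
  Choose distinct sets $A_{j,a}\subseteq[n]$ of size $\lfloor n/2\rfloor$, for $j\in[\ell]$ and $a\in\mathbb{Z}_{p}$. Let $G=\mathbb{Z}_{p}^{\ell}$, with standard generators $g_{1},\dots,g_{\ell}$. The antichains $\alpha_{x}=\{A_{1,x_{1}},\dots,A_{\ell,x_{\ell}}\}$, $x\in G$, are $p^{\ell}$ distinct nodes.

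  Given $F\subseteq G$, apply Lemma~\ref{lem:gadget} over $\mathbb{F}_{2}$ and let
  \begin{equation*}
    S=\{(v_{0},\dots,v_{\ell})\in V^{\ell+1}: v_{0}\in V_{0},\ v_{\ell}\in W_{F}\}.
  \end{equation*}
  Let $K_{A_{j,a}}$ be the subspace of $S$ defined by $v_{j}=\tau_{ag_{j}}v_{j-1}$. Put $K_{A}=S$ if $|A|>\lfloor n/2\rfloor$, and $K_{A}=0$ for all remaining sets. This family is monotone, so Lemma~\ref{lem:realize} yields a linear system, with $\Itot=\dim S=4d\ell$.

  An element of $K_{\alpha_{x}}$ is determined by $v_{0}\in V_{0}$, and the only constraint is that $v_{\ell}=\tau_{x}v_{0}$ lie in~$W_{F}$. Hence $K_{\alpha_{x}}\cong\tau_{x}V_{0}\cap W_{F}$. By Lemma~\ref{lem:rigid}, $I_{\cap}(\alpha_{x})\ge d$ for $x\in F$, and $I_{\cap}(\alpha_{x})=0$ for $x\notin F$.
\end{proof}

With the combined property, one can control a fraction $2^{-n}$ of the whole lattice. Let $m=2^{n}-2$. The lattice is partitioned into the \emph{layers}
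\begin{equation*}
  \Lambda_{k}=\{\alpha\in\Pcal_{n}:|\Acal(\alpha)|=k+1\},\qquad k=0,\dots,m,
\end{equation*}
and $\Lambda_{0}=\{\top\}$. The sequence of vectors will now have one step for each coalition, and that step has to depend on whether the coalition lies in $\Acal(\alpha)$. The difficulty is that a coalition outside $\Acal(\alpha)$ imposes no equation on~$K_{\alpha}$. Within a layer, however, its absence is equivalent to the presence of $k$ other proper coalitions. This observation is due to Berkowitz in circuit complexity (see~\cite{Valiant}), and we implement it with Shamir's threshold scheme~\cite{Shamir}.

\begin{Proposition}
  \label{prop:layer}
  For $1\le k\le m$, the layer $\Lambda_{k}$ is $\frac{1}{4mk}$-prescribable for every measure with the combined secret sharing property.
\end{Proposition}
\begin{proof}
  Let $B_{1},\dots,B_{m}$ be the nonempty proper subsets of $[n]$, and let $z_{1},\dots,z_{m}$ be distinct elements of $\mathbb{F}_{2^{n}}$. Let $G=\mathbb{Z}_{2}^{m}$, with standard generators $g_{1},\dots,g_{m}$. For $\alpha\in\Lambda_{k}$ put
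  \begin{equation*}
    J(\alpha)=\{j:B_{j}\in\Acal(\alpha)\},\qquad x(\alpha)=\sum_{j\in J(\alpha)}g_{j}.
  \end{equation*}
  Then $|J(\alpha)|=k$, and the map $\alpha\mapsto x(\alpha)$ is injective.

  Given $F\subseteq\Lambda_{k}$, apply Lemma~\ref{lem:gadget} over $\mathbb{F}_{2^{n}}$ and let $W=W_{x(F)}$. Let $S$ be the space of all tuples $(v_{0},\dots,v_{m},f_{1},\dots,f_{m})$, where the $v_{i}$ lie in $V$, the $f_{i}$ are polynomials of degree less than $k$ with coefficients in $V$, and
  \begin{equation*}
    v_{0}\in V_{0},\qquad v_{m}\in W,\qquad f_{i}(z_{i})=v_{i}-v_{i-1}\quad\text{for }i=1,\dots,m.
  \end{equation*}
  The vectors contribute $4dm$ dimensions, and each polynomial contributes $4d(k-1)$ more. So $\dim S=4dmk$. For $j\in[m]$, let $Q_{j}\subseteq S$ be the subspace defined by
  \begin{equation*}
    v_{j}=\tau_{g_{j}}v_{j-1}\qquad\text{and}\qquad f_{i}(z_{j})=0\quad\text{for all }i\neq j.
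  \end{equation*}
  The spaces $K_{A}=\bigcap_{j:\,B_{j}\supseteq A}Q_{j}$, with $K_{[n]}=S$, form a monotone family. Lemma~\ref{lem:realize} yields a linear system with $\Itot=4dmk$ and
  \begin{equation*}
    K_{\alpha}=\bigcap_{j\in J(\alpha)}Q_{j}.
  \end{equation*}

  Fix $\alpha\in\Lambda_{k}$, write $J=J(\alpha)$, and sort the equations of $K_{\alpha}$ according to the index~$i$.
  \begin{itemize}
  \item If $i\notin J$, then $f_{i}$ must vanish at the $k$ points $z_{j}$, $j\in J$. Together with the equation for $f_{i}(z_{i})$, this is equivalent to $f_{i}=0$ and $v_{i}=v_{i-1}$.
  \item If $i\in J$, then $v_{i}=\tau_{g_{i}}v_{i-1}$. The polynomial $f_{i}$ is prescribed at $z_{i}$ and at the $k-1$ points $z_{j}$, $j\in J\setminus\{i\}$. Exactly one such polynomial exists, whatever the vectors are.
  \end{itemize}
  Thus an element of $K_{\alpha}$ is determined by $v_{0}\in V_{0}$, and the only constraint is that $v_{m}=\tau_{x(\alpha)}v_{0}$ lie in~$W$. Therefore $K_{\alpha}\cong\tau_{x(\alpha)}V_{0}\cap W$. By Lemmas~\ref{lem:rigid} and~\ref{lem:gadget}, $I_{\cap}(\alpha)=d$ for $\alpha\in F$, and $I_{\cap}(\alpha)=0$ for $\alpha\in\Lambda_{k}\setminus F$.
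\end{proof}

\section{The cost of local positivity}
\label{sec:cost}

A counting argument turns prescribable sets into lower bounds. Its second part uses the standard estimate for a maximum of random sign sums.

\begin{Lemma}
  \label{lem:count}
  If a set $\Lambda$ of $M\ge1$ nodes is $\epsilon$-prescribable for $I_{\cap}$, then, for all $t\ge1$,
  \begin{equation*}
    \log N_{n}(I_{\cap})\ge\frac{\epsilon M}{2}-1
    \qquad\text{and}\qquad
    \log N_{n}(I_{\cap},t)\ge\frac{\epsilon^{2}M}{8t^{2}}-1.
  \end{equation*}
\end{Lemma}
\begin{proof}
  Let $L$ be an enlargement on which every system has a nonnegative decomposition. Let $F\subseteq\Lambda$ with $|F|\ge M/2$, and let $w$ be a nonnegative decomposition of a system that belongs to~$F$. Then $w/\Itot$ is a probability distribution on~$L$. Since $I_{\cap}$ vanishes on $\Lambda\setminus F$, every $x$ with $w(x)>0$ satisfies $U_{x}\cap\Lambda\subseteq F$. By~\eqref{eq:upsets},
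  \begin{equation*}
    \sum_{x\in L}\frac{w(x)}{\Itot}\,|U_{x}\cap\Lambda|=\sum_{\alpha\in\Lambda}\frac{I_{\cap}(\alpha)}{\Itot}\ge\frac{\epsilon M}{2}.
  \end{equation*}
  So there is a node $x$ with $U_{x}\cap\Lambda\subseteq F$ and $|U_{x}\cap\Lambda|\ge\epsilon M/2$. A single node has these two properties for at most $2^{M-\epsilon M/2}$ sets $F$, and there are at least $2^{M-1}$ sets $F$ with $|F|\ge M/2$. Hence $|L|\ge2^{\epsilon M/2-1}$.

  Now suppose that every system has a $t$-bounded decomposition on~$L$. Choose $\sigma\in\{\pm1\}^{\Lambda}$ uniformly at random, and put $F=\{\alpha:\sigma_{\alpha}=1\}$ and $Z_{x}=\sum_{\alpha\in U_{x}\cap\Lambda}\sigma_{\alpha}$. For a $t$-bounded decomposition $w$ of a system that belongs to~$F$,
  \begin{equation}
    \label{eq:signs}
    \epsilon|F|\le\sum_{\alpha\in\Lambda}\sigma_{\alpha}\frac{I_{\cap}(\alpha)}{\Itot}=\sum_{x\in L}\frac{w(x)}{\Itot}Z_{x}\le t\max_{x\in L}|Z_{x}|.
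  \end{equation}
  For $\lambda>0$ we have $\mathbb{E}\,e^{\pm\lambda Z_{x}}\le(\cosh\lambda)^{M}\le e^{\lambda^{2}M/2}$. Jensen's inequality gives
  \begin{equation*}
    \exp\big(\lambda\,\mathbb{E}\max_{x}|Z_{x}|\big)\le2|L|\,e^{\lambda^{2}M/2},
  \end{equation*}
  and optimizing over $\lambda$ yields $\mathbb{E}\max_{x}|Z_{x}|\le\sqrt{2M\ln(2|L|)}$. Taking expectations in~\eqref{eq:signs}, we get $\epsilon M/2\le t\sqrt{2M\ln(2|L|)}$. Thus $1+\log|L|\ge\ln(2|L|)\ge\epsilon^{2}M/(8t^{2})$.
\end{proof}

\begin{Theorem}
  \label{thm:combined}
  Let $I_{\cap}$ be a measure of shared information (Definition~\ref{def:measure}) with the combined secret sharing property. Then
  \begin{equation*}
    2^{-3n-3}D_{n}-1\;\le\;\log N_{n}(I_{\cap})\;\le\;D_{n}.
  \end{equation*}
  In particular, $\log\log N_{n}(I_{\cap})=(1+o(1))\binom{n}{\lfloor n/2\rfloor}$.
\end{Theorem}
\begin{proof}
  The upper bound is Lemma~\ref{lem:levels}. There are fewer than $2^{n}$ layers, and $|\Lambda_{0}|=1\le|\Lambda_{1}|$. So some layer $\Lambda_{k}$ with $k\ge1$ has $M\ge2^{-n}D_{n}$ nodes. By Proposition~\ref{prop:layer}, it is $\epsilon$-prescribable with $\epsilon=2^{-2n-2}$. The lower bound follows from Lemma~\ref{lem:count}, and the last statement follows from~\eqref{eq:kleitman}.
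\end{proof}

For instance, $D_{7}=2\,414\,682\,040\,996$ (see~\cite{OEIS}), and so $\log N_{7}(I_{\cap})>143\,000$.

If the secret sharing property is required only for a bounded number of secrets, a suitable measure needs only doubly exponentially many nodes.

\begin{Theorem}
  \label{thm:lwise}
  Let $\ell\ge2$. Every measure of shared information with the $\ell$-wise secret sharing property satisfies
  \begin{equation*}
    \log N_{n}(I_{\cap})\ge\frac{1}{8\ell}\left\lfloor\frac{1}{\ell}\binom{n}{\lfloor n/2\rfloor}\right\rfloor^{\ell}-1.
  \end{equation*}
  The measure $I^{(\ell)}$ has this property and satisfies $\log N_{n}(I^{(\ell)})\le2^{\ell n}$. Hence, for fixed $\ell$, the minimum of $\log\log N_{n}(I_{\cap})$ over these measures is $\ell n+O(\log n)$.
\end{Theorem}
\begin{proof}
  The lower bound is trivial if the floor is zero. Otherwise it follows from Proposition~\ref{prop:lwise} and Lemma~\ref{lem:count}.

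  By Lemma~\ref{lem:existence}, $I^{(\ell)}$ has the $\ell$-wise property. For a set $\Gamma$ of $\ell$-tuples of subsets of $[n]$, let $U(\Gamma)=\{\alpha\in\Pcal_{n}:\alpha^{\ell}\subseteq\Gamma\}$. Let $\Ucal$ consist of all nonempty up-sets of this form. Then $\log|\Ucal|\le2^{\ell n}$. The principal up-sets belong to $\Ucal$, since $U_{\beta}=U(\Acal(\beta)^{\ell})$. For any system, the level set $\{\alpha:I^{(\ell)}(\alpha)\ge c\}$ equals $U(\Gamma)$ with
  \begin{equation*}
    \Gamma=\{(A_{1},\dots,A_{\ell}):I_{\wedge}(S;X_{A_{1}},\dots,X_{A_{\ell}})\ge c\}.
  \end{equation*}
  So Lemma~\ref{lem:levels} applies to~$\Ucal$. The last statement follows from $\binom{n}{\lfloor n/2\rfloor}\ge2^{n}/(n+1)$.
\end{proof}

For the pairwise property, Theorem~\ref{thm:lwise} and~\eqref{eq:kleitman} give $\log N_{n}(I_{\cap})\ge(\frac{1}{64}-o(1))(\log D_{n})^{2}$. This rules out enlargements of size polynomial in~$D_{n}$. Comparing the bounds for $\ell$ and $\ell+1$ also shows that the $\ell$-wise property does not imply the $(\ell+1)$-wise property.

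Finally, one may combine new nodes with negative terms. In a $t$-bounded decomposition, the absolute values of the negative terms add up to at most $\frac{t-1}{2}\Itot$.

\begin{Theorem}
  \label{thm:tradeoff}
  Let $I_{\cap}$ be a measure of shared information with the combined secret sharing property, and let $1\le t\le\sqrt{D_{n}}$. Then
  \begin{equation*}
    2^{-5n-7}\,\frac{D_{n}}{t^{2}}-1\;\le\;\log N_{n}(I_{\cap},t)\;\le\;2^{3n+5}\,\frac{D_{n}}{t^{2}}.
  \end{equation*}
  In particular, $\log N_{n}(I_{\cap},t)=D_{n}^{1+o(1)}/t^{2}$, uniformly in this range of~$t$.
\end{Theorem}
\begin{proof}
  The lower bound follows from the second part of Lemma~\ref{lem:count}, with $M$ and $\epsilon$ as in the proof of Theorem~\ref{thm:combined}.

  If $t\le2^{n+1}$, the upper bound follows from Lemma~\ref{lem:levels}. Otherwise, choose a power of two $s\ge1$ with $2^{-2n-3}t^{2}<s\le2^{-2n-2}t^{2}$. Then $2s\le D_{n}$. Split $\Pcal_{n}$ into $b=\lceil D_{n}/s\rceil\le2D_{n}/s$ blocks of at most $s$ nodes. Within each block, assign distinct columns of a Hadamard matrix of order $s$ to the nodes. Let $\Xcal$ be the set of functions $\chi:\Pcal_{n}\to\{\pm1\}$ that agree, on each block, with a row of the matrix or with its negative. Then $|\Xcal|\le(2s)^{b}\le D_{n}^{b}$.

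  For $\chi\in\Xcal$ and $0\le k\le m$, put
  \begin{equation*}
    U^{\pm}_{\chi,k}=\Lambda_{0}\cup\dots\cup\Lambda_{k-1}\cup\{\alpha\in\Lambda_{k}:\chi(\alpha)=\pm1\}.
  \end{equation*}
  These are up-sets, because the index of the layer strictly decreases along every increasing chain. Moreover,
  \begin{equation}
    \label{eq:chi}
    \chi=\sum_{k=0}^{m}\big(\one_{U^{+}_{\chi,k}}-\one_{U^{-}_{\chi,k}}\big).
  \end{equation}
  Let $\Ucal$ consist of the principal up-sets and the nonempty sets $U^{\pm}_{\chi,k}$. Then $|\Ucal|\le2^{n+2}D_{n}^{b}$. Using $\log D_{n}\le2^{n}$ and $n+2\le2^{n}$, we obtain
  \begin{equation*}
    \log|\Ucal|\le2^{n+1}b\le2^{n+2}D_{n}/s\le2^{3n+5}D_{n}/t^{2}.
  \end{equation*}

  Consider any system. If $\Itot=0$, take $w=0$. Otherwise, $f=I_{\cap}/\Itot$ takes values in $[0,1]$. On each block, pad $f$ with zeros and expand it in the rows of the Hadamard matrix. By orthogonality, the coefficients $c_{r}$ satisfy $\sum_{r}c_{r}^{2}\le1$, and hence $\sum_{r}|c_{r}|\le\sqrt{s}$. So on each block, $f/\sqrt{s}$ is a convex combination of rows and their negatives. Taking the product of these probability weights over all blocks shows that $f/\sqrt{s}$ lies in the convex hull of~$\Xcal$. By~\eqref{eq:chi}, the system has a decomposition on $\Ucal$ with
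  \begin{equation*}
    \sum_{U\in\Ucal}|w(U)|\le2(m+1)\sqrt{s}\,\Itot\le t\,\Itot.
  \end{equation*}

  The last statement follows because $2^{O(n)}=D_{n}^{o(1)}$ and because $\log N_{n}(I_{\cap},t)\ge1$, which absorbs the term $-1$ at the cost of a factor~$2$.
\end{proof}

\begin{Remark}
  The combined secret sharing property enters only through Lemma~\ref{lem:rigid}. By Remark~\ref{rem:additive}, Theorems~\ref{thm:combined} and~\ref{thm:tradeoff} therefore hold for every additive measure of shared information as well.
\end{Remark}

\begin{Remark}
  The variables of a linear system satisfy deterministic relations, a feature of the XOR example that was criticized in~\cite{CP}. As in~\cite{Rauh}, continuity removes this objection. For fixed $L$ and $t$, the functions on $\Pcal_{n}$ that have a $t$-bounded decomposition form a closed set. So if $I_{\cap}$ is continuous in the distribution, the lower bounds remain valid when only distributions of full support have to be decomposed.
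\end{Remark}

\section{Discussion}
\label{sec:discussion}

Rauh's proposal can be carried out. Measures with the combined secret sharing property exist, and each of them has nonnegative decompositions on a finite distributive lattice. But the lattice of Lemma~\ref{lem:levels} decomposes every nonnegative monotone function, whether or not it has anything to do with information. One would expect the properties of entropy to allow a much smaller lattice. By Theorem~\ref{thm:combined}, they reduce the logarithm of its size by at most a factor $2^{O(n)}$, which is polylogarithmic in~$D_{n}$.

The obstruction does not come from the use of a poset. Lemma~\ref{lem:count} uses only equation~\eqref{eq:upsets} and the fact that $\top\in U_{x}$ for all~$x$. The lower bounds thus hold for any fixed list of terms that add up to the mutual information, provided that each shared information is the sum of a fixed sublist.

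Three ways of dealing with the negative terms are listed in~\cite{Rauh}: to change the values on combinations of secret sharing schemes, to accept negative terms, or to change the lattice. Theorems~\ref{thm:lwise} and~\ref{thm:tradeoff} show how the first two can be exchanged against the third. Each additional secret for which the intuitive values are kept multiplies the logarithm of the number of nodes by about~$2^{n}$. If all these values are kept and the enlargement has size polynomial in $D_{n}$, then there is a system for which the negative terms of every decomposition add up, in absolute value, to at least $D_{n}^{1/2-o(1)}$ times the mutual information.

The results have limits. The enlargement must be chosen before the distribution: by Lemma~\ref{lem:levels}, any single system needs at most $D_{n}$ new nodes. The systems of Section~\ref{sec:prescribe} have very large alphabets, so the lower bounds say nothing about binary variables, for example. Their predictors also contain randomness that is independent of the target, and I do not know whether the independent identity property alone implies comparable bounds. Finally, the exact number of nodes for three predictors is determined below only for linear systems.

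\appendix
\section{Linear systems with three predictors}

We write $1|23$ for the antichain $\{\{1\},\{2,3\}\}$, and so on. Let $I_{\partial}$ be the usual partial information terms, that is, the unique decomposition on $\Pcal_{3}$ itself.

\begin{Proposition}
  Let $I_{\cap}$ be a measure of shared information with the combined secret sharing property. The smallest enlargement of $\Pcal_{3}$ on which all linear systems have nonnegative decompositions has $20$ nodes.
\end{Proposition}
\begin{proof}
  By Lemma~\ref{lem:rigid}, $I_{\cap}(\alpha)=\dim K_{\alpha}$. The meet of two nodes corresponds to the union of their access structures, so $K_{\alpha\wedge\beta}=K_{\alpha}\cap K_{\beta}$. The term $I_{\partial}(\alpha)$ is obtained by inclusion--exclusion over the lower covers of~$\alpha$. If there are at most two of them, it is the codimension in $K_{\alpha}$ of the sum of their spaces, and hence nonnegative.

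  Only two nodes have more than two lower covers. The node $123$ covers $12$, $13$ and $23$, and the node $12|13|23$ covers $1|23$, $2|13$ and $3|12$. Let $\gamma$ be one of these two nodes, with lower covers $\beta_{1},\beta_{2},\beta_{3}$. In both cases, the lower covers of $\beta_{1}$ are $\beta_{1}\wedge\beta_{2}$ and $\beta_{1}\wedge\beta_{3}$. Adding the inclusion--exclusion formulas for $\gamma$ and $\beta_{1}$ gives
  \begin{equation*}
    I_{\partial}(\gamma)+I_{\partial}(\beta_{1})=\dim K_{\gamma}-\dim(K_{\beta_{2}}+K_{\beta_{3}})\ge0,
  \end{equation*}
  and likewise for $\beta_{2}$ and~$\beta_{3}$. Add the up-set $U=U_{\beta_{1}}\cup U_{\beta_{2}}\cup U_{\beta_{3}}$ as a new node. Since any two of the $\beta_{i}$ have join~$\gamma$,
  \begin{equation*}
    \one_{U_{\beta_{1}}}+\one_{U_{\beta_{2}}}+\one_{U_{\beta_{3}}}=\one_{U}+2\cdot\one_{U_{\gamma}}.
  \end{equation*}
  If $I_{\partial}(\gamma)=-c<0$, subtract $c$ from the term of each $\beta_{i}$, add $2c$ to the term of $\gamma$, and assign $c$ to~$U$. This preserves~\eqref{eq:upsets} and makes all five terms nonnegative. The corrections for the two choices of $\gamma$ involve disjoint sets of nodes. So $20$ nodes suffice.

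  Suppose that at most one new node $x$ were enough. Example~\ref{ex:xor} has $I_{\partial}(12|13|23)=-1$, so a nonnegative decomposition of it has $w(x)>0$. As $I_{\cap}(12|13|23)=\Itot$ in this example, it follows that $x\preceq12|13|23$. By Lemma~\ref{lem:realize}, there is a second system with $K_{1}=K_{2}=K_{3}=0$ in which $K_{12},K_{13},K_{23}$ are the three lines in $K_{123}=S=\mathbb{F}_{2}^{2}$. It has $I_{\partial}(123)=-1$, so it also needs $w(x)>0$. This contradicts $I_{\cap}(12|13|23)=0$.
\end{proof}

For the XOR example, this decomposition puts one bit on $12|13|23$ and one bit on the new node below $1|23$, $2|13$ and $3|12$. The second bit matches the bit of higher order redundancy described in~\cite{Rauh}. Related treatments of this example appear in~\cite{SF,LCR}.

\end{document}
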